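# How Far SF Reinforce Can Be Improved: Minimax Rates for Policy Gradients from Returns Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SF Reinforce algorithm estimates the policy gradient of an episodic task from the return of one episode, run at a randomly perturbed parameter. We find, up to absolute constants, the smallest error achievable by any adaptive scheme that observes only returns. Consider softmax policies with $d$ parameters, bounded returns and $n$ episodes. If the mean episode length is at most $H$, the minimax mean squared error is of order $H\sqrt{d/n}$, and the SF estimate attains it. If the mean length is at most $H$ from every state, the order is $HL^2\min(L,d)\,d/n$, where $L=\log(n/d)$. Reinforce, which also observes states and actions, has error at most $H/n$ in both cases. We also obtain the exact rates under higher moments of the episode length, and corresponding bounds for locating a minimum.

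## I. Introduction

A policy gradient method needs an estimate of the gradient of the expected return. Reinforce [17] forms one by multiplying the return of an episode by the score of its trajectory. The SF Reinforce algorithm of Bhatnagar [2] ignores the trajectory. It runs an episode at $\theta+\delta\Delta$, with $\Delta$ standard Gaussian, and uses the smoothed functional (SF) estimate $\Delta G/\delta$, where $G$ is the return. For a fixed stochastic shortest path problem, [2] bounds the bias by $o(\delta)$ and the variance by $O(\delta^{-2})$, and deduces almost sure convergence. The sequel [3] gives asymptotic results for variance-reduced versions.

In this paper, we determine how far this trade-off between bias and variance can be improved by any scheme that sees only returns. The answer depends on the tail of the random episode length $T$. With $L=\log(n/d)$, Theorem 1 gives the following orders for the minimax mean squared error.

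| Condition on the episode length | Error from returns alone | Attained by |
|---|---|---|
| $E[T]\le H$ | $H\sqrt{d/n}$ | the estimate of [2] |
| $E[T^{3/2}]\le H^{3/2}$ | $H(d/n)^{2/3}$ | the estimate of [2] |
| $E[T^{m/2}]\le H^{m/2}$ | $Hm\min(m,d)(d/n)^{1-1/m}$ | Section III |
| $E[T\mid s_0=s]\le H$ for all $s$ | $HL^2\min(L,d)\,d/n$ | Section III |

The first two rows show that the estimate of [2] is optimal there in $n$, $d$ and $H$ simultaneously. The last row shows that the $1/n$ rate of Reinforce is unattainable even with geometric tails. The loss is $\log^2$ in fixed dimension and $\log^3$ in high dimension. Theorem 2 gives the corresponding limits on convergence to a minimum.

The polynomial rates have a simple cause. An episode of length $h$ that occurs with probability $q$ changes the law of the return by at most $q$, but it can add $q\sqrt h$ to the gradient. The factor $\min(m,d)$ is more delicate. To obtain it, we build a problem that detects a perturbation of the parameter and cancels its own signal, although no state responds to more than one linear function of the parameter.

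For general smooth objectives, higher-order differences and kernels go back to Fabian [5] and Polyak and Tsybakov [12], and the exponent $1-1/m$ is the one found in [12] for smoothness $m$. The dependence on dimension is studied in [13] and, for higher smoothness, in [18]. Minimax gradient estimation is treated in [1, 8], and logarithmic losses for analytic classes are familiar from [6]. These lower bounds do not transfer to our setting, since their hard functions are not given as value functions with controlled episode length. The rates also differ: at smoothness four, [18] obtains $(d^2/n)^{3/4}$, whereas ours depend on $d/n$.

In reinforcement learning, the closest work is [16], which compares exploration in parameter space and in action space. Lower bounds for other feedback models appear in [4, 10], and [20] treats return-only learners confined to a small neighborhood of a policy. The link between the number of coin tosses and the smoothness of a simulated function comes from Bernoulli factories [7, 9]. To our knowledge, none of these works determines how the value of return-only feedback depends on a random episode length.

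## II. The Basic Setting

The constants $c_0,c_1,\ldots$ and those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute. We write $\|\cdot\|$ for the Euclidean or operator norm.

### A. Episodic Problems with Softmax Policies

A *problem* is a Markov decision process with finitely many states and actions, a terminal state, and an initial distribution $\nu$. An episode visits $s_0,a_0,s_1,\ldots$ and reaches the terminal state at time $T$. Its return $G$ is the sum of its single-stage costs. Actions are drawn from

$$\phi_\theta(s,a)\propto\exp(\theta^\top\psi(s,a)),\qquad \theta\in\mathbb R^d,$$

and the objective is $J(\theta)=E_\theta[G]$.

**Assumption 1.** The features satisfy $\|\psi(s,a)\|\le1$. Every $\phi_\theta$ is proper, meaning that it terminates almost surely from every state. Every episode has $|G|\le1$.

We consider two quantitative forms of properness.

- For an integer $m\ge2$, the class $\mathcal M_m(H)$ consists of the problems with $E_\theta[T^{m/2}]\le H^{m/2}$ for all $\theta$.
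- The class $\mathcal U(H)$ consists of those with $E_\theta[T\mid s_0=s]\le H$ for all $\theta$ and all non-terminal $s$.

Neither class restricts the number of states or actions.

### B. Reinforce and Return-Only Schemes

Fix $\theta$ and put

$$\bar\psi(s)=\sum_a\phi_\theta(s,a)\psi(s,a),\qquad \xi_k=\psi(s_k,a_k)-\bar\psi(s_k),\qquad \Xi=\sum_{k<T}\xi_k .$$

The $\xi_k$ are martingale differences of norm at most 2. Their conditional covariances $\Sigma_k$ have trace at most 1, so $E\|\Xi\|^2\le E[T]$. The policy gradient theorem and its second-order version read

$$\nabla J=E[G\,\Xi],\qquad \nabla^2J=E\Big[G\Big(\Xi\Xi^\top-\sum_{k<T}\Sigma_k\Big)\Big].$$

Consequently,

$$\|\nabla J\|^2\le E[T],\qquad \|\nabla^2J\|\le2E[T].\tag{1}$$

The average of $n$ Reinforce estimates $G\,\Xi$ has mean squared error at most $H/n$ on each of our classes.

A *return-only scheme* knows the class, the states, the actions and the features. It runs $n$ episodes and observes only their returns. It may choose the parameter of each episode anywhere in $\mathbb R^d$, using earlier returns and its own randomness. For a class $\mathcal C$, define

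$$R_n(\mathcal C)=\inf\ \sup\ E\|\hat g-\nabla J(\theta)\|^2 .$$

The infimum is over return-only schemes that receive $\theta$ and output $\hat g$. The supremum is over $\theta$ and the problems in $\mathcal C$.

## III. The Higher-Order SF Reinforce Algorithm

Fix $m\ge2$, and let $N$ be the largest odd integer below $m$. For $r=1,\ldots,2N$, set

$$\alpha_r=\frac{(2r-1)\pi}{2N},\qquad p_r=\frac1{4N^2\sin^2(\alpha_r/2)} .$$

The interpolation formula of M. Riesz [19, Chapter X] states that $\sum_rp_r=1$ and that $P'(0)=N\sum_r(-1)^{r+1}p_rP(\alpha_r)$ for trigonometric polynomials $P$ of degree at most $N$. Hence every algebraic polynomial $P$ of degree at most $N$ satisfies

$$P'(0)=N\sum_r(-1)^{r+1}p_r\,P(\sin\alpha_r).\tag{2}$$

Draw $r$ with probability $p_r$. Independently, draw $\Delta$ standard Gaussian if $m\le\max(d,3)$, and uniformly from $\{\pm\sqrt d\,e_i\}_{i\le d}$ otherwise. Run one episode at $\theta+\delta\sin(\alpha_r)\Delta$ and form

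$$Y=(-1)^{r+1}N\,\frac{\Delta G}{\delta}.\tag{3}$$

For $m=2,3$ we have $N=1$, and $Y$ has exactly the law of the estimate analyzed in [2].

Let $\Gamma$ be the projection onto $C=[-\frac12,\frac12]^d$. Starting from any $\theta(0)\in C$, the algorithm performs

$$\theta(k+1)=\Gamma\big(\theta(k)-a(k)Y(k)\big),\tag{4}$$

where $Y(k)$ is a fresh copy of (3) at $\theta(k)$. Each update uses one episode. We hold $\delta$ constant and tune it to the budget $n$.

## IV. Error Analysis

We first bound the bias of (3), then construct the hard problems, and finally prove the main results. Throughout, $K=\min(m,d)$.

### A. The Bias of the Estimate

For a homogeneous polynomial $P$ of degree $j$ on $\mathbb R^d$, let $\|P\|_*$ be the infimum of $\sum_i|b_i|$ over representations

$$P(x)=\sum_ib_i\prod_{l=1}^jv_{il}^\top x,\qquad\|v_{il}\|\le1 .$$

This is a norm, and $\|PQ\|_*\le\|P\|_*\|Q\|_*$.

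We recall an inequality of Pinelis [11, Theorem 4.1]. A Euclidean martingale with increments bounded by $b$ and total conditional variance $V$ has $L^m$ norm at most $O\big(mb+\sqrt m\,\|\sqrt V\|_{L^m}\big)$, for every $m\ge2$.

**Lemma 1.** *Let $H\ge m$. For a problem in $\mathcal M_m(H)$, the degree $m$ term of the Taylor series of $J$ at any point has $\|\cdot\|_*$ norm at most $B=(c_1H/m)^{m/2}$.*

*Proof.* The likelihood ratio of a trajectory under $\theta+x$ and $\theta$ equals

$$e^{\Xi^\top x}\prod_{k<T}\frac1{1+U_k(x)},\qquad U_k(x)=\sum_a\phi_\theta(s_k,a)\,e^{(\psi(s_k,a)-\bar\psi(s_k))^\top x}-1 .$$

The series $U_k$ has no constant or linear term, and its degree $j$ term has norm at most $2^j/j!$. So the degree $m$ term of the ratio has norm at most the coefficient of $z^m$ in

$$e^{\|\Xi\|z}\big(1-(e^{2z}-1-2z)\big)^{-T}.$$

This series has nonnegative coefficients. For $0<z\le1/4$ we have $e^{2z}-1-2z\le3z^2$, so its sum is at most $e^{\|\Xi\|z+4Tz^2}\le e^{3Tz}$. In a finite proper problem, $T$ has a geometric tail. We may therefore take expectations term by term for small $x$, and $J$ is analytic.

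Choosing $1/z=4+\|\Xi\|/m+2\sqrt{T/m}$ bounds the coefficient of $z^m$ by

$$e^{2m}\big(4+\|\Xi\|/m+2\sqrt{T/m}\big)^m .$$

By Pinelis' inequality, $\|\Xi\|$ has $L^m$ norm $O(m+\sqrt{mH})$. The expression in parentheses thus has $L^m$ norm $O(\sqrt{H/m})$. Taking expectations and using $|G|\le1$ proves the lemma. ∎

**Proposition 1.** *Let $H\ge m$ and $W=c_2HK/m$. On $\mathcal M_m(H)$, for all $\theta$ and $\delta>0$,*

$$\|E[Y]-\nabla J(\theta)\|\le\beta:=W^{m/2}\delta^{m-1},\qquad E\|Y\|^2\le V:=dm^2/\delta^2 .$$

*In particular, the choice $\delta^2=(d/n)^{1/m}/W$ gives*

$$\beta^2+V/n\lesssim HmK(d/n)^{1-1/m}.\tag{5}$$

*Proof.* The second moment bound follows from $E\|\Delta\|^2=d$. For the bias, put $\Phi(x)=E[\Delta J(\theta+x\Delta)]$. Suppose that a vector polynomial $P$ of degree at most $N$ satisfies

$$P'(0)=\nabla J(\theta),\qquad\|\Phi(x)-P(x)\|\le D|x|^m .$$

Then (2) bounds the bias by $ND\delta^{m-1}$. We find $D$ for each choice of $\Delta$.

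For coordinate perturbations,

$$\Phi_i(x)=\frac{J(\theta+x\sqrt d\,e_i)-J(\theta-x\sqrt d\,e_i)}{2\sqrt d}.$$

This function is odd, so its Taylor polynomial of order $m-1$ has degree at most $N$. Lemma 1 gives $D=Bd^{m/2}=(c_1Hd/m)^{m/2}$. In this case $K=d$.

For Gaussian perturbations, write $f_s(\theta)=E[f(\theta+\sqrt s\Delta)]$ and $\eta(s)=\nabla J_s(\theta)$. By (1), and by Lemma 1 applied to each order up to $m$, all derivatives of $J$ of order at most $m$ are bounded. Integration by parts and the heat equation give

$$\Phi(x)=x\,\eta(x^2),\qquad \eta^{(j)}(s)=2^{-j}\nabla(\mathcal L^jJ)_s(\theta)\quad(2j\le m,\ s>0),$$

where $\mathcal L$ is the Laplacian.

Let $k=\lfloor m/2\rfloor$, so that $N=2k-1$. Apply $\mathcal L^k$ (for even $m$) or $\nabla\mathcal L^k$ (for odd $m$) to a product of $m$ linear forms of norm at most 1. The result is a sum of $m!$ terms of size at most 1. By Lemma 1, the same operator applied to $J$ is bounded by $m!B$.

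For odd $m$, this yields $\|\eta^{(k)}(s)\|\le2^{-k}m!B$. For even $m$, we also use $\|\nabla f_s\|\le\sup|f|/\sqrt s$ and obtain $\|\eta^{(k)}(s)\|\le2^{-k}m!B/\sqrt s$. Expand $\eta$ at zero to degree $k-1$, with integral remainder. In both cases we may take

$$D=m\,\frac{m!}{2^kk!}\,B\le m\,(c_1H)^{m/2}.$$

In the Gaussian case $K/m\ge1/3$. Since $m^2\le4^m$, both cases give the stated bias for a suitable $c_2$. Substitution gives (5). ∎

### B. A Family of Hard Problems

Consider a state with actions $\pm1$ and features $\pm v$, where $\|v\|\le1$. The chosen action has mean $\tanh x$, with $x=v^\top\theta$. We call this a *toss of an $x$-coin*. A *program* makes a bounded number of such tosses, along with finitely many random choices of its own, and outputs a real number.

A program with outputs in $[-b,b]$ defines a problem satisfying Assumption 1. Its states are the possible histories before each toss, together with two exit states $+$ and $-$. On output $z$, the process moves to exit $\pm$ with probability $(1\pm z/b)/2$, and from there it terminates at cost $\pm1$. All other costs are zero. Then $J$ is the mean output divided by $b$, and $T$ is the number of tosses plus one. A *fair exit* is an exit state chosen uniformly.

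The next lemma gives a function that equals 1 at the origin but cancels under very slight Gaussian averaging.

**Lemma 2.** *There are real $\gamma_1,\ldots,\gamma_K$ with $\sum_j|\gamma_j|\le9^K$ such that*

$$f(y)=e^{-my^2}\sum_{j=1}^K\gamma_j\cos\big(m\sqrt{2j/K}\;y\big)\tag{6}$$

*satisfies $f(0)=1$ and, for standard normal $Z$ and every $r>0$,*

$$|E[f(rZ)]|\le\min\Big(1,\frac1{\sqrt K\,mr}\Big).$$

*Proof.* With $s=\cos^2\alpha$, define

$$Q(s)=s\,\frac{\sin((2K-1)\alpha)}{(2K-1)\sin\alpha}=\sum_{j=1}^K\gamma_js^j .$$

By their recurrence, Chebyshev polynomials of either kind and degree $j$ have absolute coefficient sum at most $3^j$. Thus $\sum_j|\gamma_j|\le9^K$. Also $Q(1)=1$ and $|Q|\le1$ on $[0,1]$. For $x>0$,

$$|Q(e^{-x})|\le\frac{e^{-x}}{K\sqrt{1-e^{-x}}}\le\frac1{K\sqrt x}.$$

Put $\tilde r=r/\sqrt{1+2mr^2}$. A Gaussian integral gives

$$E[f(rZ)]=(\tilde r/r)\,Q\big(e^{-m^2\tilde r^2/K}\big),$$

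and both bounds follow. ∎

**Lemma 3.** *For each integer $\lambda\ge1$, there is a program with $O(m\lambda^2)$ tosses of an $x$-coin and outputs bounded by $e^{O(m)}$ whose mean $\tilde f(x)$ satisfies*

$$|\tilde f(x)-f(\lambda x)|\le\frac{\operatorname{sech}(\lambda x)}{2m^2}\qquad\text{for all }x\in\mathbb R .$$

*Proof.* We first expand $f(y)\cosh^2y$ in powers of $\tanh y$. Let

$$\Omega(w)=f(y)\cosh^2y,\qquad y=\tfrac12\log\frac{1+w}{1-w}.$$

This function is analytic on the plane cut along $(-\infty,-1]\cup[1,\infty)$, where $|\operatorname{Im}y|<\pi/2$. Write $a=\operatorname{Re}y$. From (6) and $a^2\ge6|a|-9$,

$$|\Omega(w)|\le e^{O(m)}e^{2|a|-ma^2}\le B_1e^{-2(m+1)|a|},\qquad B_1=e^{O(m)}.$$

Put $\ell(w)=\min(|1-w|,|1+w|)$. Since $e^{-2|a|}\le\ell(w)$, we obtain $|\Omega(w)|\le B_1\min(1,\ell(w)^{m+1})$.

For $|w|<1$, the disc of radius $\ell(w)/2$ about $w$ misses the cuts, and $\ell\le3\ell(w)/2$ on it. Cauchy's estimate gives $|\Omega^{(m+1)}(w)|\le(m+1)!\,3^{m+1}B_1$. The Taylor coefficients $b_j$ of $\Omega$ at zero are real. Cauchy's estimate on the unit disc now gives $|b_j|\le B_1$ for all $j$, and

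$$|b_j|\le3^{m+1}B_1\Big/\binom j{m+1}\le B_1(6m/j)^{m+1}\qquad(j>m).$$

Taking $M$ to be a large absolute multiple of $m$, we get

$$\sum_{j>M}|b_j|\le6B_1(6m/M)^m\le\frac1{4m^2}.\tag{7}$$

We now simulate the truncated series. A *game* tosses the coin until the running sum hits $\pm\lambda$, and reports the sign. A path ending at $\lambda$ is $e^{2\lambda x}$ times as likely as its mirror image. The reported sign therefore has mean $w=\tanh(\lambda x)$.

Play $M+2$ games, with results $X_{-1},X_0,\ldots,X_M$, and form

$$X=2\cdot\mathbf 1\{X_{-1}\ne X_0\}\sum_{j=0}^Mb_jX_1\cdots X_j .$$

Then $|X|\le2(M+1)B_1$ and $P(X_{-1}\ne X_0)=\frac12\operatorname{sech}^2(\lambda x)$. By (7),

$$|E[X]-f(\lambda x)|\le\operatorname{sech}^2(\lambda x)/(4m^2).$$

It remains to bound the number of tosses. Divide them into blocks of $8\lambda^2$. Some game ends in any block whose sum has absolute value at least $2\lambda$. At $x=0$, the Paley–Zygmund inequality shows that a block sum is at least $2\lambda$ with probability at least $1/24$. By monotonicity and symmetry, its absolute value is at least $2\lambda$ with probability at least $1/24$ for every $x$.

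The blocks are independent. So the games are unfinished after $b$ blocks with probability at most $e^{M+2-b/48}$. The program outputs $X$ if they finish within $b$ blocks, and 0 otherwise. By Cauchy–Schwarz, this changes the mean by at most

$$2(M+1)B_1\operatorname{sech}(\lambda x)\,e^{(M+2-b/48)/2}.$$

For $b$ a large absolute multiple of $m$, this is at most $\operatorname{sech}(\lambda x)/(4m^2)$. ∎

Let $\mathcal Q=\{\pm d^{-1/2}\}^d$. For $u\in\mathcal Q$, let $u^{(i)}$ be $u$ with its $i$th sign reversed.

**Proposition 2.** *There is an absolute positive integer $c_3$ with the following property. For all integers $m\ge2$, $\lambda\ge1$ and each $u\in\mathcal Q$, there is a program with at most $c_3m\lambda^2$ tosses and outputs bounded by $e^{c_3m}$ whose mean $F_u(\theta)$ satisfies:*

1. *$|F_u|\le3$ on $\mathbb R^d$;*
2. *$\nabla F_u(0)=\kappa u$, where $\kappa\ge m\lambda/4$ does not depend on $u$;*
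3. *$\sum_{i=1}^d(F_u-F_{u^{(i)}})^2\le c_3/K$ on $\mathbb R^d$.*

*Proof.* We multiply a signal that depends on $u$ by a cutoff that does not.

*The signal.* Let $S$ be the sum of $\lambda^2$ tosses of an $x$-coin, and let $w(x)=E[\operatorname{sign}S]$. Then $w'=\operatorname{Cov}(\operatorname{sign}S,S)$, so $|w'|\le\lambda\sqrt{1-w^2}$. At $x=0$ we have $E[S^2]=\lambda^2$ and $E[S^4]\le3\lambda^4$. Hölder's inequality gives $w'(0)=E|S|\ge\lambda/\sqrt3$.

Define $\sigma(x)=\sin((2m-1)\arcsin w(x))$. Then

$$|\sigma|\le1,\qquad|\sigma'|\le2m\lambda,\qquad\sigma(0)=0,\qquad\sigma'(0)\ge m\lambda/2 .$$

Up to sign, $\sigma$ is the Chebyshev polynomial of degree $2m-1$ in $w$. Replace each $w^j$ by the product of the first $j$ among $2m-1$ independent copies of $\operatorname{sign}S$. This gives a program with mean $\sigma$, at most $2m\lambda^2$ tosses, and outputs bounded by $9^m$.

*The cutoff.* Put $\rho=\lambda\|\theta\|/\sqrt d$. We claim that some finitely supported random vector $v$ in the unit ball satisfies, for all $\theta$,

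$$|E f(\lambda v^\top\theta)|\le\min\Big(1,\frac4{\sqrt K\,m\rho}\Big)+\frac1d,\qquad E\operatorname{sech}(\lambda v^\top\theta)\le\frac6\rho+\frac1d .\tag{8}$$

Start with a centered Gaussian $v$ of covariance $I/(16d)$. Then $\lambda v^\top\theta$ has standard deviation $\rho/4$. By Lemma 2 and $\int\operatorname{sech}=\pi$, both bounds hold without the terms $1/d$.

Next, replace $v$ by 0 whenever $\|v\|>1$. This event has probability at most $(\sqrt2e^{-4})^d$ by Chernoff's bound. Since $|f|\le9^d$, each expectation changes by at most $2\cdot4^{-d}\le1/(2d)$.

Finally,

$$Ef(\lambda v^\top\theta)=\int f'(y)\,P(\lambda v^\top\theta>y)\,dy$$

with $f'$ integrable, and likewise for $\operatorname{sech}$. Empirical measures converge almost surely, uniformly over half-spaces [15]. Passing to a suitable empirical measure therefore changes each expectation by at most $1/(2d)$, uniformly in $\theta$. This proves (8).

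Draw $v$ and run the program of Lemma 3 with $x=v^\top\theta$. Its mean $\zeta(\theta)=E\tilde f(v^\top\theta)$ satisfies

$$\zeta(0)\ge\frac12,\qquad|\zeta|\le3,\qquad|\zeta(\theta)|\le\frac7{\sqrt K\,m\rho}+\frac2d .$$

*The product.* Run the two programs independently and multiply their outputs, so that $F_u(\theta)=\sigma(u^\top\theta)\zeta(\theta)$. Properties 1 and 2 follow at once. Reversing the $i$th sign of $u$ changes $u^\top\theta$ by $2|\theta_i|/\sqrt d$. Hence

$$\sum_i(F_u-F_{u^{(i)}})^2\le\zeta^2\min(16m^2\rho^2,4d)\lesssim\frac1K+\frac1d\le\frac2K .\qquad∎$$

We now apply Assouad's method [14], in the manner used for adaptive queries in [13]. Set

$$\varepsilon=\sqrt{\frac{Kd}{3c_3n}} .$$

**Lemma 4.** *Let $\varepsilon\le1/12$ and $|J_0|\le1/4$. Consider problems indexed by $u\in\mathcal Q$ that share their states, actions and features, and have returns $\pm1$ with mean $J_u=J_0+\varepsilon F_u$. The output $\hat u$ of any return-only scheme satisfies $\max_uE_u\|\hat u-u\|^2\ge1/4$.*

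*Proof.* We have $|J_u|\le1/2$. The Kullback–Leibler divergence between two laws on $\{\pm1\}$ with means $a,b\in[-\frac12,\frac12]$ is at most $\frac43(a-b)^2$. Let $P_u$ be the law of the whole interaction. The chain rule and property 3 give

$$\frac1d\sum_i\mathrm{KL}(P_u\|P_{u^{(i)}})\le\frac{4n\varepsilon^2c_3}{3Kd}<\frac12 .$$

By the Pinsker and Jensen inequalities, the total variation distance between $P_u$ and $P_{u^{(i)}}$ is at most $1/2$ on average over $u$ and $i$. Thus $\hat u_iu_i\le0$ with average probability at least $1/4$. Each such coordinate contributes at least $1/d$ to the squared error. ∎

### C. The Main Results

**Theorem 1.** *There is an absolute constant $c_0$ for which the following hold.*

*(a) If $m\ge2$, $H\ge m$ and $n\ge c_0^md$, then*

$$R_n(\mathcal M_m(H))\asymp Hm\min(m,d)\,(d/n)^{1-1/m}.$$

*(b) If $H\ge4$, $n\ge c_0d$ and $L=\log(n/d)$, then*

$$R_n(\mathcal U(H))\asymp HL^2\min(L,d)\,d/n .$$

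*Both rates are attained by averaging $n$ independent copies of (3). For $m=2,3$, this is the SF estimate of [2].*

*Proof.* The upper bound in (a) is (5). On $\mathcal U(H)$, Markov's inequality and the Markov property give $P_\theta(T>j\lceil2H\rceil)\le2^{-j}$. Hence $\mathcal U(H)\subset\mathcal M_m(H')$ for some $H'$ with $m\le H'\lesssim mH$. Taking $m=\lceil L\rceil$ in (5) gives the upper bound in (b).

For the lower bounds, convert the programs of Proposition 2 into problems, with $b=e^{c_3m}$. Place them all in one state space, so that only $\nu$ depends on $u$. Under $u$, an episode starts the program for $u$ with probability $q$, and otherwise starts at a fair exit. We choose $q$ below so that $J_u=\varepsilon F_u$. Lemma 4, applied to $\hat u=\hat g/(\varepsilon\kappa)$ at $\theta=0$, then gives

$$R_n\ge\frac{\varepsilon^2\kappa^2}4\gtrsim\frac{Kd}n\,m^2\lambda^2 .\tag{9}$$

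*Part (a).* Take

$$q=\varepsilon e^{c_3m}\le e^{2c_3m}\sqrt{d/n},\qquad h=\frac H4\,q^{-2/m}\gtrsim H(n/d)^{1/m}.$$

Let $\lambda$ be the largest integer with $c_3m\lambda^2+1\le h$. For large $c_0$ we have $\varepsilon\le q\le1/12$ and $\lambda\ge1$, so $m\lambda^2\asymp h$. The problems belong to $\mathcal M_m(H)$, because

$$E_\theta[T^{m/2}]\le1+qh^{m/2}=1+(H/4)^{m/2}\le H^{m/2}.$$

Now (9) gives the lower bound in (a).

*Part (b).* Take $\lambda=\lfloor\sqrt H\rfloor$ and $m=\lfloor L/(24c_3)\rfloor$. For large $c_0$, we have $m\ge2$ and $m\asymp L$. Pad every program to exactly $c_3m\lambda^2$ tosses, and put $h=c_3m\lambda^2+1$.

After each toss, send the process to a fair exit with probability $2/H$. The expected remaining length from any state is then at most $H/2+1\le H$, so the problems belong to $\mathcal U(H)$. Independently of its tosses, a program runs to completion with probability

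$$p=(1-2/H)^{c_3m\lambda^2}\ge e^{-4c_3m}.$$

Choose

$$q=\varepsilon e^{c_3m}/p\le e^{6c_3m}\sqrt{d/n}\le(d/n)^{1/4}.$$

Again $J_u=\varepsilon F_u$ and $\varepsilon\le q\le1/12$, and (9) gives the lower bound in (b). ∎

**Corollary 1.** *Consider gradient estimates formed from the return of one episode.*

*(a) Let $H\ge2$ and $H\delta^2\le1$. An estimate with second moment at most $d/\delta^2$ on $\mathcal M_2(H)$ has worst-case bias $\gtrsim H\delta$ on this class.*

*(b) For $H\ge4$, no estimate is unbiased with uniformly bounded second moment on $\mathcal U(H)$.*

*Proof.* If the bias is at most $\beta$ and the second moment at most $V$, averaging gives $\beta^2+V/n\ge R_n$ for every $n$. For (a), take $n=\lceil bd/(H\delta^2)^2\rceil$ with $b$ a large absolute constant. Then $R_n\gtrsim H^2\delta^2/\sqrt b$, while $V/n\le H^2\delta^2/b$. For (b), note that $nR_n\to\infty$. ∎

Thus the $o(\delta)$ bias of [2, Proposition 1] cannot hold uniformly under a bound on the mean episode length, for that estimate or any other with the same second moment.

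With lighter tails, the higher-order estimate is a real improvement. Let $d=1$, and let $G$ be the outcome of one toss of a $\theta$-coin. At $\theta=0$, the estimate of [2] has bias of size $E[\tanh^2(\delta\Delta)]\gtrsim\min(\delta^2,1)$ and variance at least $(1-2/\pi)/\delta^2$. Its average therefore has error $\gtrsim n^{-2/3}$ for every $\delta$.

Our last result concerns convergence to a minimum. The Hessian formula in Section II-B gives $\operatorname{tr}\nabla^2J\le2H$, so a strong convexity constant cannot exceed $2H/d$.

**Theorem 2.** *Let $\mathcal C$ and $n$ be as in Theorem 1, and let $0<\mu\le1/(16d)$. Consider the problems in $\mathcal C$ with $\nabla^2J\succeq\mu I$ on $C$, and let $\theta^*$ minimize $J$ over $C$.*

*(a) With $a(k)=2/(\mu(k+2))$ and the estimate tuned as in Theorem 1, recursion (4) satisfies*

$$E\|\theta(n)-\theta^*\|^2\lesssim R_n(\mathcal C)/\mu^2 .$$

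*(b) Let $n$ be sufficiently large, depending on $\mathcal C$, $d$ and $\mu$. If $\mathcal C=\mathcal U(H)$, or $\mathcal C=\mathcal M_m(H)$ with $m\ge3$, then the output $\hat\theta$ of any return-only scheme satisfies*

$$E\|\hat\theta-\theta^*\|^2\gtrsim R_n(\mathcal C)/\mu^2$$

*on one of these problems. For $\mathcal C=\mathcal M_2(H)$, the same holds with lower bound $\mu^{-1}\sqrt{d/n}$.*

*Proof.* (a) Write $D_k=E\|\theta(k)-\theta^*\|^2$. On $C$ we have $\nabla J(\theta)^\top(\theta-\theta^*)\ge\mu\|\theta-\theta^*\|^2$. Since $\Gamma$ is nonexpansive, Proposition 1 and Young's inequality give

$$D_{k+1}\le(1-\mu a(k))D_k+a(k)\beta^2/\mu+a(k)^2V .$$

Multiply by $(k+1)(k+2)$ and sum over $k<n$. This yields

$$D_n\le(\beta^2+4V/n)/\mu^2,\tag{10}$$

and (a) follows from (5) and Theorem 1.

(b) Use the problems from the proof of Theorem 1. For $\mathcal M_2(H)$, first reduce $h$ to $\mu/(16q)$ and choose $\lambda$ accordingly. In all other cases $qh\to0$ as $n\to\infty$. Thus in every case $q\to0$, and $qh\le\mu/16$ for large $n$. Applying (1) to the episodes that start a program gives

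$$\|\nabla^2(\varepsilon F_u)\|\le2qh\le\mu/8,\qquad\varepsilon\kappa\le q\sqrt h\to0 .$$

Now move initial probability $4\mu d\le1/4$ from the fair exit to a new branch. This branch picks $i$ uniformly, tosses two $\theta_i$-coins, and terminates on the second toss at a cost equal to their product. It adds to the objective the term

$$J_0(\theta)=4\mu\sum_i\tanh^2\theta_i,\qquad|J_0|\le1/4 .$$

The new episodes have length 2, so membership in $\mathcal U(H)$ is preserved. So is membership in $\mathcal M_m(H)$, since

$$\tfrac34+\tfrac14\,2^{m/2}+(H/4)^{m/2}\le H^{m/2}.$$

On $[-\frac12,\frac12]$ we have $(\tanh^2)''\ge\frac12$. Hence $J_u=J_0+\varepsilon F_u$ satisfies $\nabla^2J_u\succeq\mu I$ on $C$. Since $\nabla J_u(0)=\varepsilon\kappa u$, its minimizer obeys $\|\theta_u^*\|\le\varepsilon\kappa/\mu\to0$.

For large $n$, therefore, $\theta_u^*$ is interior and $\nabla J_u(\theta_u^*)=0$. Because $\nabla^2J_0(0)=8\mu I$, we also have $\|\nabla^2J_u-8\mu I\|\le\mu/4$ on the segment from 0 to $\theta_u^*$. Integrating along this segment gives

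$$\|\varepsilon\kappa u+8\mu\theta_u^*\|\le\frac\mu4\|\theta_u^*\|\le\frac{\varepsilon\kappa}4 .$$

Set $\hat u=-8\mu\hat\theta/(\varepsilon\kappa)$. Then

$$\|\hat u-u\|\le\frac14+\frac{8\mu}{\varepsilon\kappa}\|\hat\theta-\theta_u^*\| .$$

By Lemma 4 and Minkowski's inequality, some $u$ has

$$E_u\|\hat\theta-\theta_u^*\|^2\ge\Big(\frac{\varepsilon\kappa}{32\mu}\Big)^2 .$$

For $\mathcal M_2(H)$, we have $\varepsilon^2\kappa^2\gtrsim hd/n\asymp\mu\sqrt{d/n}$. In the other cases, the proof of Theorem 1 gives $\varepsilon^2\kappa^2\gtrsim R_n(\mathcal C)$. ∎

For comparison, (10) applies to Reinforce with $\beta=0$ and $V=H$, and gives the error bound $4H/(\mu^2n)$ on every one of these classes.

## V. Conclusions

We determined the minimax error of policy gradient estimation from returns, with constants independent of the sample size, dimension, episode length and moment order. The SF estimate is optimal when only the first or the $3/2$ moment of the episode length is controlled. Lighter tails allow a better estimate that still uses one episode, but even geometric tails do not allow the rate of Reinforce.

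The same rates govern convergence to a strongly convex minimum. When only the mean length is bounded, our two bounds for that task agree in $n$ but differ by a factor $H/\mu$. Our hard problems also use a number of states that grows with $n$ and $d$. Closing this gap, and finding the rates for a prescribed number of states, remain open.

## References

[1] A. Alabdulkareem and J. Honorio. Information-theoretic lower bounds for zero-order stochastic gradient estimation. arXiv:2003.13881, 2020.

[2] S. Bhatnagar. The Reinforce policy gradient algorithm revisited. arXiv:2310.05000, 2023.

[3] S. Bhatnagar and Deepak H R. Variance reduced smoothed functional REINFORCE policy gradient algorithms. *Transactions on Machine Learning Research*, 2025.

[4] L. Cesani, M. Papini, and M. Restelli. Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692, 2026.

[5] V. Fabian. Stochastic approximation of minima with improved asymptotic speed. *Annals of Mathematical Statistics*, 38:191–200, 1967.

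[6] Y. K. Golubev, B. Y. Levit, and A. B. Tsybakov. Asymptotically efficient estimation of analytic functions in Gaussian noise. *Bernoulli*, 2:167–181, 1996.

[7] O. Holtz, F. Nazarov, and Y. Peres. New coins from old, smoothly. *Constructive Approximation*, 33:331–363, 2011.

[8] H. Lam, H. Li, and X. Zhang. Minimax efficient finite-difference stochastic gradient estimators using black-box function evaluations. arXiv:2007.04443, 2020.

[9] Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 15:93–115, 2005.

[10] G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, and M. Restelli. Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. arXiv:2610.03165, 2026.

[11] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22:1679–1706, 1994.

[12] B. T. Polyak and A. B. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. *Problems of Information Transmission*, 26:126–133, 1990.

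[13] O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. In *Conference on Learning Theory*, 2013.

[14] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[15] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16:264–280, 1971.

[16] A. Vemula, W. Sun, and J. A. Bagnell. Contrasting exploration in parameter and action space: a zeroth-order optimization perspective. arXiv:1901.11503, 2019.

[17] R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8:229–256, 1992.

[18] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Sharp minimax rates for highly smooth strongly convex zeroth-order optimization. arXiv:2610.00276, 2026.

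[19] A. Zygmund. *Trigonometric Series*, Vol. II. Cambridge University Press, 1959.

[20] Identifying optimal decisions from local information in reinforcement learning. Preprint, arXiv:2612.49488.
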